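\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Tree}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\boldsymbol{e}}

\begin{document}

\title{Uniform and local limit theorems for the eigenvalues of increasing trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dadedzi and Wagner showed that the multiplicity of a fixed eigenvalue is asymptotically normal in random recursive trees and binary increasing trees. We strengthen this in two ways, for recursive trees, generalised plane-oriented recursive trees and $d$-ary increasing trees. First, the whole eigenvalue counting function, centred and divided by $\sqrt n$, converges in distribution to a Gaussian process with respect to the supremum norm. Second, the multiplicities of finitely many non-zero eigenvalues, together with the number of positive eigenvalues, satisfy a joint local limit theorem on the lattice that their values generate. For the two families with unbounded degrees, we show that this lattice is constrained only by algebraic conjugation and the symmetry of the spectrum. The first result also holds for the Laplacian matrix, and so does the local limit theorem for a single eigenvalue.
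\end{abstract}

\maketitle

\section{Introduction}

A large random tree has many repeated eigenvalues. Bhamidi, Evans and Sen \cite{BES} proved for several models, including recursive trees and linear preferential attachment trees, that the empirical spectral distribution has a deterministic limit whose atoms are dense in the real line. By a theorem of Salez \cite{Salez}, the numbers that occur as eigenvalues of trees are exactly the totally real algebraic integers.

\medskip

Fluctuations around the limit were studied by Dadedzi and Wagner \cite{DW}. Let $N_\alpha(T)$ be the multiplicity of $\alpha$ in the adjacency spectrum of $T$, and let $\Tree_n$ be a random recursive tree or binary increasing tree with $n$ vertices. Their main theorem says that, for each possible eigenvalue $\alpha$, the variable $(N_\alpha(\Tree_n)-\mu_\alpha n)/\sqrt n$ has a normal limit, where $\mu_\alpha$ is a constant. They also show that the limiting variance is positive, treat the Laplacian, and note that finitely many multiplicities converge jointly, although the rank of the covariance matrix is not determined. Their key observation, which we use throughout, is that interlacing makes $N_\alpha$ an additive functional with a bounded toll function. A general theorem of Holmgren and Janson \cite{HJ} then applies. For the other families considered here, central limit theorems are known for fringe subtree counts \cite{HJS} and for bounded toll functions that approach a constant sufficiently fast in mean \cite{RW}.

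\medskip

We extend the theorem of Dadedzi and Wagner from one eigenvalue to the entire spectrum, and we sharpen it from weak convergence to individual probabilities. Both results cover recursive trees, generalised plane-oriented recursive trees and $d$-ary increasing trees. These are all the varieties of increasing trees in the sense of \cite{BFS} that arise from a growth process \cite{PP}.

\medskip

Let $C_x(T)$ be the number of eigenvalues of $T$ that exceed $x$. Theorem~\ref{thm:uniform} states that
\[
\Big(\frac{C_x(\Tree_n)-nF(x)}{\sqrt n}\Big)_{x\in\R}\xrightarrow{d}\big(Z(x)\big)_{x\in\R}
\]
with respect to the supremum norm, for a deterministic function $F$ and a Gaussian process $Z$. The theorem of \cite{DW} is recovered by taking the jump at $\alpha$. It also follows that the Kolmogorov distance between the empirical spectral distribution and its limit has exact order $n^{-1/2}$.

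\medskip

Theorem~\ref{thm:local} is a multivariate local limit theorem. For recursive trees and generalised plane-oriented recursive trees, it contains the following statement. If $\alpha_1,\dots,\alpha_m$ are positive totally real algebraic integers whose squares are pairwise non-conjugate, then the limiting covariance matrix $\Sigma$ of their multiplicities is positive definite, and
\[
\Prob\big(N_{\alpha_j}(\Tree_n)=k_j\text{ for all }j\big)
=\frac{\exp(-\frac12y^{\top}\Sigma^{-1}y)+o(1)}{(2\pi n)^{m/2}\sqrt{\det\Sigma}},
\qquad y_j=\frac{k_j-\mu_{\alpha_j}n}{\sqrt n},
\]
uniformly in $(k_1,\dots,k_m)\in\Z^m$. The condition on the squares is necessary. Any finite number of counts $C_x$ with $x\ge0$ may be included as further coordinates. For $d$-ary trees, the only count that we include is $C_0$, and the theorem holds on the lattice generated by the possible values. We identify this lattice under an additional condition, which is always met for a single eigenvalue. Laplacian eigenvalues are treated one at a time in Theorem~\ref{thm:laplace}.

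\medskip

To prove the uniform theorem, we reduce all three families to Devroye's representation of recursive trees by independent uniform variables \cite{Dev91,Dev02}, which is also the basis of \cite{HJ}, and apply chaining. The local theorem rests on pairs of subtrees that can be exchanged with an exactly known effect on the spectrum. Such exchanges go back to Schwenk \cite{Schwenk}, and a version with inequalities is used in \cite{DW} to bound the variance from below. Our main task is to construct enough of them to generate the whole lattice.

\section{Preliminaries}

We begin with the spectral recursions, and then describe the random trees in terms of independent choices. Trees are rooted, $|T|$ is the number of vertices of $T$, and $\bullet$ is the tree with one vertex. The \emph{fringe subtree} $T_v$ is formed by $v$ and its descendants. The \emph{branches} of $T$ are the fringe subtrees at the children of the root.

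\subsection{Eigenvalues and toll functions}\label{sec:toll}

Let $T$ have root $r$ and branches $T_1,\dots,T_k$, and write $\Psi(T,z)$ for the characteristic polynomial of its adjacency matrix $A$. We set
\[
g_T(z)=\big((zI-A)^{-1}\big)_{rr}=\frac{\Psi(T-r,z)}{\Psi(T,z)}.
\]
By the spectral theorem, $g_T$ is a convex combination of the functions $1/(z-\lambda)$, where $\lambda$ runs through the eigenvalues. Hence its poles are simple and have positive residues, and $g_T'<0$ at all other real points. The Schur complement formula gives the classical recursion
\begin{equation}\label{eq:rec}
g_T(z)=\frac{1}{z-\sum_{i=1}^kg_{T_i}(z)}.
\end{equation}
In particular, $g_T$ is odd. Since poles cannot cancel in the sum, \eqref{eq:rec} holds at each real point as an identity in $\R\cup\{\infty\}$. Here a sum with at least one infinite term is $\infty$, $1/\infty=0$ and $1/0=\infty$.

The \emph{toll functions} of $N_\alpha$ and $C_x$ are
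\[
n_\alpha(T)=N_\alpha(T)-\sum_{i=1}^kN_\alpha(T_i),\qquad c_x(T)=C_x(T)-\sum_{i=1}^kC_x(T_i),
\]
so that $N_\alpha(T)=\sum_vn_\alpha(T_v)$ and $C_x(T)=\sum_vc_x(T_v)$.

\begin{lem}\label{lem:toll}
For all real $\alpha$ and $x$, we have
\[
n_\alpha(T)=\one\{g_T(\alpha)=\infty\}-\one\{g_T(\alpha)=0\},\qquad c_x(T)=\one\{g_T(x)\in(-\infty,0]\}.
\]
\end{lem}

\begin{proof}
The first formula holds because the real zeros and poles of $g_T$ are simple. By Cauchy's interlacing theorem, $c_x(T)\in\{0,1\}$. The sign of $g_T$ immediately to the right of $x$ is $(-1)^{c_x(T)}$. This sign is positive after a pole and negative after a zero, which gives the second formula.
\end{proof}

We write $C(T)$ and $c(T)$ for the functions $x\mapsto C_x(T)$ and $x\mapsto c_x(T)$. The function $c(T)$ takes the values $0$ and $1$ and has fewer than $2|T|$ jumps. Let $\D$ be the closure, in the supremum norm $\|\cdot\|$, of the space of right-continuous step functions on $\R$ with finitely many jumps, all at algebraic numbers. This is a separable Banach space that contains every $C(T)$ and $c(T)$.

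\medskip

Since $\Psi(T,z)$ has integer coefficients and the spectrum is symmetric, $N_\alpha=N_\beta$ whenever $\alpha^2$ and $\beta^2$ are conjugate over $\Q$. Symmetry also gives
\begin{equation}\label{eq:null}
N_0(T)=|T|-2C_0(T).
\end{equation}

Following \cite{DW}, the \emph{modified Laplacian} of $T$ is the Laplacian with $1$ added to the diagonal entry of the root. Deleting the row and column of the root leaves the direct sum of the modified Laplacians of the branches. By interlacing, the toll of its eigenvalue counting function is again a $\{0,1\}$-valued step function with fewer than $2|T|$ jumps. The counting functions of the Laplacian and the modified Laplacian differ by at most $1$.

\subsection{Increasing trees}

Fix a parameter $\chi\in[0,\infty)\cup\{-\frac12,-\frac13,\dots\}$. The tree $\Tree_n$ grows from the root $1$ as follows: for $i=2,\dots,n$, vertex $i$ becomes a child of $v<i$ with probability proportional to $1+\chi d^+(v)$, where $d^+(v)$ is the current outdegree. We obtain recursive trees for $\chi=0$, generalised plane-oriented recursive trees for $\chi>0$, and $d$-ary increasing trees for $\chi=-1/d$. All constants may depend on $\chi$.

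A tree is \emph{admissible} if it occurs, up to isomorphism, with positive probability. For $\chi\ge0$ every tree is admissible, and for $\chi=-1/d$ the condition is that all outdegrees are at most $d$. A number $\alpha$ is admissible if it is an eigenvalue of an admissible tree. In this case, we let $H_\alpha$ be such a tree of minimum order. No branch of $H_\alpha$ has the eigenvalue $\alpha$, so Lemma~\ref{lem:toll} yields
\begin{equation}\label{eq:minimal}
N_\alpha(H_\alpha)=1,\qquad g_{H_\alpha}(\alpha)=\infty.
\end{equation}

\subsection{Coding by independent choices}\label{sec:code}

A \emph{slot} is a pair $(j,a)$, where $j$ is a vertex and $a$ is a type. The types are $1,2$ if $\chi\ge0$, and $1,\dots,d$ if $\chi=-1/d$. A \emph{code} assigns to each $i\in\{2,\dots,n\}$ a slot $\xi_i=(j_i,a_i)$ with $j_i<i$. We call $j_i$ the \emph{host} of $i$. The following rules turn a code into a tree and assign weights to the slots.
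\begin{itemize}
\item Let $\chi\ge0$. The parent of $i$ is $j_i$ if $a_i=1$ or $j_i=1$, and it is the parent of $j_i$ otherwise. The slots $(j,1)$ have weight $1$, the slots $(j,2)$ with $j\ge2$ have weight $\chi$, and $(1,2)$ has weight $0$.
\item Let $\chi=-1/d$. The parent of $i$ is the largest $k<i$ with $\xi_k=\xi_i$, or $j_i$ if there is no such $k$. The slots $(j,d)$ with $j\ge2$ have weight $0$, and all others have weight $1/d$.
\end{itemize}
At any step, the slots that would make $v$ the parent of the new vertex have total weight $1+\chi d^+(v)$. In the first case, this is because each child of $v$ contributes one slot of weight $\chi$. In the second, $v$ starts with $d$ such slots (including $\xi_v$ if $v\ne1$) and loses one with each child. Therefore, if the $\xi_i$ are chosen \emph{independently} with probabilities proportional to the weights, the resulting tree is distributed as $\Tree_n$.

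\begin{lem}\label{lem:change}
If the codes of $T$ and $T'$ differ in one entry, then $\|C(T)-C(T')\|\le3$. The same bound holds for the Laplacian and modified Laplacian counting functions, and for the number of fringe subtrees of any given order.
\end{lem}

\begin{proof}
Suppose that $\xi_i$ is changed. We claim that all vertices outside a set $W$ with $|W|\le3$ keep their sets of children.

If $\chi\ge0$, the parent of a vertex is found by passing from host to host until a slot of type $1$ or a slot of the root is met. The outcome changes only if this procedure uses $\xi_i$, and then it changes from the old parent of $i$ to the new one. Let $W$ consist of these two vertices. If $\chi<0$, the tree is a union of paths, one for each slot $(j,a)$. This path starts at $j$ and visits the vertices that chose the slot in increasing order. The change moves $i$ from one path to another, so we let $W$ consist of $i$ and its old and new parents.

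For each of the three matrices, deleting the rows and columns in $W$ gives the same submatrix for $T$ and $T'$. The bounds for the counting functions follow by interlacing. Finally, $T$ and $T'$ have the same fringe subtrees disjoint from $W$. Fringe subtrees of equal order are disjoint, so at most three of a given order meet $W$.
\end{proof}

By McDiarmid's inequality \cite{McDiarmid}, a function $Y$ of the code that changes by at most $3$ when one entry is changed satisfies
\begin{equation}\label{eq:mcd}
\Prob\big(Y-\Ex Y\ge t\sqrt n\big)\le e^{-2t^2/9}\qquad(t\ge0).
\end{equation}

\subsection{Fringe subtrees}

The next lemma collects standard facts. Let $X_{n,s}$ be the number of fringe subtrees of order $s$ in $\Tree_n$, and put
\[
\theta=\frac{\chi}{1+\chi},\qquad \pi_s=\frac{1-\theta}{(s-\theta)(s+1-\theta)}.
\]

\begin{lem}\label{lem:fringe}
Let $s<n$.
\begin{enumerate}
\item[(a)] Condition on the vertex sets of the fringe subtrees of order $s$ and on all edges that do not lie within one of them. Then these subtrees are independent and, after relabelling, distributed as $\Tree_s$.
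\item[(b)] We have $\Ex X_{n,s}=(n-\theta)\pi_s$. For fixed $s$, the probability that $X_{n,s}\le\pi_sn/2$ is exponentially small in $n$.
\end{enumerate}
\end{lem}

\begin{proof}
The probability of an increasing tree on $\{1,\dots,n\}$ is proportional to $\prod_v\prod_{0\le j<d^+(v)}(1+\chi j)$. Replacing a fringe subtree of order $s$ by another increasing tree on the same vertex set does not affect the data in (a), and the product factorises over these subtrees and the remaining vertices. This proves (a).

Vertex $n+1$ joins a given fringe subtree of order $s$ with probability $(s-\theta)/(n-\theta)$. Thus
\[
\Ex X_{n+1,s}=\frac{n-s}{n-\theta}\,\Ex X_{n,s}+\frac{s-1-\theta}{n-\theta}\,\Ex X_{n,s-1}\qquad(s\le n),
\]
where the last term is replaced by $1$ if $s=1$. The formula for the mean follows by induction, since $(s-1-\theta)\pi_{s-1}=(s+1-\theta)\pi_s$ and $(2-\theta)\pi_1=1$. For the last assertion, apply \eqref{eq:mcd} to $-X_{n,s}$.
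\end{proof}

\section{The uniform central limit theorem}

Since $\sum_{s\ge1}\pi_s=1$, the series
\[
F=\sum_{s\ge1}\pi_s\,\Ex c(\Tree_s)
\]
converges in $\D$. We set $Z_n=(C(\Tree_n)-nF)/\sqrt n$.

\begin{thm}\label{thm:uniform}
For recursive trees, generalised plane-oriented recursive trees and $d$-ary increasing trees, the following hold.
\begin{enumerate}
\item[(a)] $\|\Ex C(\Tree_n)-nF\|=\Oh(1)$.
\item[(b)] There is a centred Gaussian random element $Z$ of $\D$ such that $Z_n\xrightarrow{d}Z$ in $(\D,\|\cdot\|)$.
\item[(c)] There is a constant $t_0$ such that $\Prob(\|Z_n\|\ge t_0+t)\le e^{-2t^2/9}$ for all $n\ge1$ and $t\ge0$.
\end{enumerate}
The same statements, with different $F$ and $Z$, hold for the Laplacian eigenvalues.
\end{thm}

\begin{rem}\label{rem:consequences}
The map $f\mapsto f(\alpha-)-f(\alpha)$ is a bounded linear functional on $\D$ that sends $C(T)$ to $N_\alpha(T)$. Hence
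\[
\frac{N_\alpha(\Tree_n)-\mu_\alpha n}{\sqrt n}\xrightarrow{d}\mathcal N(0,\sigma_\alpha^2),
\]
where $\mu_\alpha=F(\alpha-)-F(\alpha)$ and $\sigma^2_\alpha$ is the variance of $Z(\alpha-)-Z(\alpha)$. For $\chi\in\{0,-\frac12\}$, this is \cite[Theorem 3.1]{DW}. In the same way, any finite collection of multiplicities and counts $C_x$ is jointly asymptotically normal. By summation by parts, so is $\sum_\lambda\varphi(\lambda)$ for every function $\varphi$ of bounded variation, where the sum is over the eigenvalues. Part (c) shows that all moments converge as well.
\end{rem}

\subsection{A stationary approximation}

Call the random code \emph{homogeneous} if the slots of the root are given the same weights as those of every other vertex. Then $j_i$ is uniform on $\{1,\dots,i-1\}$, and $a_i$ is independent of $j_i$ with a distribution that does not depend on $i$.

Let $U_k$ and $\eta_k$ ($k\in\Z$) be independent, with $U_k$ uniform on $(0,1)$ and $\eta_k$ distributed as a type in the homogeneous code. Let $I_k$ be the largest interval of integers that contains $k$ and on which $U_l\ge U_k$. It is almost surely finite.

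\begin{lem}\label{lem:stationary}
There are trees $\tau_k$ with $|\tau_k|\le|I_k|$, obtained from the finite sequences $(U_l,\eta_l)_{l\in I_k}$ by one fixed rule, such that for each $n\ge2$ a suitable coupling satisfies
\[
\Ex\Big\|C(\Tree_n)-\sum_{k=1}^nc(\tau_k)\Big\|=\Oh(\log n).
\]
\end{lem}

\begin{proof}
The two random codes differ only in the weight of a single slot. The two laws of $\xi_i$ are therefore at total variation distance $\Oh(1/i)$, and the codes can be coupled so that they differ in $\Oh(\log n)$ entries on average. By Lemma~\ref{lem:change}, it is enough to treat the tree of the homogeneous code.

We realise this code on the positions $0,\dots,n-1$. Give position $0$ the label $1$, and give the positions $1,\dots,n-1$ the labels $2,\dots,n$ in increasing order of $U_k$. If position $k\ge1$ has label $i$, let $j_i$ be the nearest smaller label to its left, and let $a_i=\eta_k$. The arrangement of labels is recovered by successively inserting each $i$ immediately to the right of $j_i$. So arrangements correspond bijectively to sequences $(j_2,\dots,j_n)$, and we have obtained the homogeneous code. We now identify vertices with their positions.

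Suppose that $I_k=\{a,\dots,b\}\subseteq\{1,\dots,n-1\}$. The label of $a-1$ is smaller than all labels in $I_k$, and so is that of $b+1$ if $b+1<n$. Consequently:
\begin{enumerate}
\item[(i)] every vertex of $I_k$ has its host in $I_k\cup\{a-1\}$, at a position determined by $(U_l)_{l\in I_k}$;
\item[(ii)] every vertex whose host is in $I_k\cup\{a-1\}$ and whose label exceeds that of $k$ lies in $I_k$.
\end{enumerate}
Let $v\in I_k$. If $\chi\ge0$, a vertex $w$ is a child of $v$ exactly when a chain of hosts leads from $w$ to $v$ through slots of type $2$ followed by one slot of type $1$. By (ii), all such chains lie in $I_k$. If $\chi<0$, the children of $v$ are the first vertex to choose each slot of $v$ and the next vertex to choose the same slot as $v$, as far as these exist. By (i) and (ii), all candidates lie in $I_k$.

In both cases, the fringe subtree at $k$ is contained in $I_k$, and its shape is a function of the sequence $(U_l,\eta_l)_{l\in I_k}$ that depends neither on $n$ nor on the location of $I_k$. We use this function to define $\tau_k$ for every $k\in\Z$. For $1\le k<n$, the fringe subtree at $k$ is then isomorphic to $\tau_k$ unless $0\in I_k$ or $n\in I_k$. This has probability at most $\frac1{k+1}+\frac1{n-k+1}$. Since $C(T)=\sum_vc(T_v)$ and $\|c(T_v)\|\le1$, summing over $k$ completes the proof.
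\end{proof}

\subsection{A maximal inequality}

Large trees have toll functions with many jumps. The following routine application of chaining shows that the number of jumps enters only through its logarithm.

\begin{lem}\label{lem:max}
Let $V_1,\dots,V_N$ be independent random step functions in $\D$, and let $\kappa\ge2$. Suppose that $\|V_b\|\le L_b$ and that $V_b$ has total variation at most $\kappa L_b$, for square integrable random variables $L_b$. Then, with an absolute implied constant,
\[
\Ex\Big\|\sum_b(V_b-\Ex V_b)\Big\|=\Oh\bigg(\Big(\log\kappa\cdot\sum_b\Ex L_b^2\Big)^{1/2}\bigg).
\]
\end{lem}

\begin{proof}
We use two standard inequalities \cite[Sections 2.2 and 2.3]{VW}, in which the $\varepsilon_b$ are independent random signs. By symmetrisation, the left side is at most $2\,\Ex\|\sum_b\varepsilon_bV_b\|$. Dudley's entropy bound states that, for a finite set $\Theta\subseteq\R^N$ containing $0$,
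\[
\Ex\max_{y\in\Theta}\Big|\sum_b\varepsilon_by_b\Big|=\Oh\Big(\int_0^\infty\sqrt{\log\operatorname{cov}(\Theta,\delta)}\,d\delta\Big),
\]
where $\operatorname{cov}(\Theta,\delta)$ is the number of closed Euclidean balls of radius $\delta$ needed to cover $\Theta$.

Condition on all $V_b$ and $L_b$. Let $\Theta$ consist of $0$ and the vectors $(V_b(x))_b$ for $x\in\R$, and put $R^2=\sum_bL_b^2$. Then $\operatorname{cov}(\Theta,\delta)=1$ for $\delta\ge R$. The measure $\nu=2\sum_bL_b\,|dV_b|$ has total mass at most $2\kappa R^2$, and
\[
\sum_b\big(V_b(y)-V_b(x)\big)^2\le\nu\big((x,y]\big)\qquad(x<y).
\]
Grouping the points $x$ by the integer part of $\nu((-\infty,x])/\delta^2$ gives $\operatorname{cov}(\Theta,\delta)\le2+2\kappa R^2/\delta^2$. The integral is therefore $\Oh(R\sqrt{\log\kappa})$, and $\Ex R\le(\Ex R^2)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

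Lemma~\ref{lem:fringe} gives
\[
\Ex C(\Tree_n)=\Ex c(\Tree_n)+(n-\theta)\sum_{s<n}\pi_s\,\Ex c(\Tree_s).
\]
As $(n-\theta)\sum_{s\ge n}\pi_s=1-\theta$, part (a) follows. Put $S_n=\sum_{k=1}^n(c(\tau_k)-\Ex c(\tau_k))$. By (a) and Lemma~\ref{lem:stationary},
\begin{equation}\label{eq:approx}
\Ex\|Z_n-S_n/\sqrt n\|=\Oh(n^{-1/2}\log n).
\end{equation}
For $K=1,2,4,\dots$, define
\[
Y_{k,K}=c(\tau_k)\one\{K\le|I_k|<2K\},\qquad S_{n,K}=\sum_{k=1}^n(Y_{k,K}-\Ex Y_{k,K}).
\]
Then $S_n=\sum_KS_{n,K}$. The sequence $(Y_{k,K})_k$ is stationary, and $Y_{k,K}$ depends only on the pairs $(U_l,\eta_l)$ with $|l-k|<2K$. We claim that, uniformly in $n$ and $K$,
\begin{equation}\label{eq:block}
\Ex\|S_{n,K}\|=\Oh\Big(\sqrt{n\log(4K)/K}\Big).
\end{equation}

Let $h=\lceil K/2\rceil$. If $|I_k|\ge K$, then $U_k$ is the minimum over one of the two intervals of $h$ integers that begin or end at $k$. Hence $\Prob(|I_k|\ge K)\le4/K$, which already proves \eqref{eq:block} for $K>n$.

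Next, take $k\ne l$ and two sets $J\ni k$ and $J'\ni l$ of $h$ integers each. Consider the event that $U_k$ is the minimum over $J$, $U_l$ is the minimum over $J'$, and $U_k<U_l$. It requires that $k\notin J'$ and that $U_k$ is the minimum over $J\cup J'$. The latter event is then independent of the relative order on $J'$, so the probability is at most $1/h^2$. There are two orders and four pairs of intervals, so
\[
\Prob(|I_k|\ge K,\ |I_l|\ge K)\le32/K^2.
\]

For $K\le n$, cut $\{1,\dots,n\}$ into $\Oh(n/K)$ consecutive blocks of length $4K$, the last of which may be shorter. Let $V_b$ be the sum of the $Y_{k,K}$ over the $b$-th block, and let $L_b$ be the number of $k$ in this block with $|I_k|\ge K$. The two estimates above give $\Ex L_b^2=\Oh(1)$. Moreover, $\|V_b\|\le L_b$, and the total variation of $V_b$ is at most $4KL_b$. The $V_b$ with odd $b$ are independent, as are those with even $b$. Applying Lemma~\ref{lem:max} to both families proves \eqref{eq:block}.

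\medskip

Let $S_n^{(K)}=\sum_{K'\le K}S_{n,K'}$. Summing \eqref{eq:block} over powers of $2$, we find that $\Ex\|S_n\|=\Oh(\sqrt n)$ and
\[
\delta_K:=\sup_nn^{-1/2}\,\Ex\|S_n-S_n^{(K)}\|\to0\qquad(K\to\infty).
\]
For fixed $K$, the summands of $S_n^{(K)}$ form a bounded, stationary, $4K$-dependent sequence in the finite-dimensional space spanned by the functions $c(T)$ with $|T|<2K$. By the central limit theorem for finitely dependent sequences \cite{HR}, $S_n^{(K)}/\sqrt n$ converges in distribution to a centred Gaussian element $Z^{(K)}$.

Let $\beta$ be the bounded Lipschitz metric on probability laws on $\D$. It is complete and metrises weak convergence \cite[Chapter 11]{Dudley}. Since $\beta(Z^{(K)},Z^{(K')})\le\delta_K+\delta_{K'}$, the $Z^{(K)}$ converge in distribution to some $Z$. Every bounded linear functional of $Z$ is a limit of centred normal variables, so $Z$ is centred Gaussian. Finally,
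\[
\limsup_{n\to\infty}\beta(S_n/\sqrt n,Z)\le\delta_K+\beta(Z^{(K)},Z)
\]
for every $K$. Together with \eqref{eq:approx}, this proves (b).

We have also shown that $t_0=\sup_n\Ex\|Z_n\|$ is finite. Part (c) now follows from Lemma~\ref{lem:change} and \eqref{eq:mcd}, applied to $\|C(\Tree_n)-nF\|$.

Apart from Lemma~\ref{lem:change}, we have only used that the toll is a $\{0,1\}$-valued step function in $\D$ with fewer than $2|T|$ jumps. So (a), (b) and the bound on $\Ex\|Z_n\|$ hold for the modified Laplacian, and hence for the Laplacian. Part (c) follows as before. \qed

\section{The local limit theorem}

Fix thresholds $0\le x_1<\dots<x_\ell$ and positive admissible numbers $\alpha_1,\dots,\alpha_m$ whose squares are pairwise non-conjugate over $\Q$. Here $\ell,m\ge0$ and $\ell+m\ge1$. Put
\[
\Phi(T)=\big(C_{x_1}(T),\dots,C_{x_\ell}(T),N_{\alpha_1}(T),\dots,N_{\alpha_m}(T)\big),
\]
and note that $\Phi(\bullet)=0$. By Section~\ref{sec:toll}, the restrictions on the $\alpha_j$ lose no information on non-zero eigenvalues, and the eigenvalue $0$ is covered by the threshold $0$ through \eqref{eq:null}.

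Let $\Gamma\subseteq\Z^{\ell+m}$ be the group generated by the vectors $\Phi(T)$ of all admissible trees. We write $q$ for its rank and $\det\Gamma$ for the $q$-dimensional volume of a fundamental cell. By Theorem~\ref{thm:uniform}, $\mu=\lim_n\Ex\Phi(\Tree_n)/n$ exists, and $(\Phi(\Tree_n)-n\mu)/\sqrt n$ has a centred normal limit on the linear span of $\Gamma$.

\begin{thm}\label{thm:local}
Let $\Phi$ be as above. In the case of $d$-ary increasing trees, assume that no threshold other than $0$ is used.
\begin{enumerate}
\item[(a)] The normal limit has a density $\phi$ with respect to $q$-dimensional Lebesgue measure on the span of $\Gamma$, and
\[
\lim_{n\to\infty}\ \sup_{v\in\Gamma}\ \Big|n^{q/2}\,\Prob\big(\Phi(\Tree_n)=v\big)-\det\Gamma\cdot\phi\Big(\frac{v-n\mu}{\sqrt n}\Big)\Big|=0.
\]
\item[(b)] For recursive trees and generalised plane-oriented recursive trees, $\Gamma=\Z^{\ell+m}$. For $d$-ary increasing trees, the same is true if $|H_{\alpha_1}|,\dots,|H_{\alpha_m}|$ are pairwise distinct, and in particular if $m\le1$.
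\end{enumerate}
\end{thm}

Taking $\Phi=N_{|\alpha|}$ or $\Phi=C_0$, we obtain the local form of the theorem of Dadedzi and Wagner.

\begin{cor}\label{cor:single}
In each of the three families, every admissible $\alpha$ satisfies $\sigma_\alpha^2>0$ and
\[
\Prob\big(N_\alpha(\Tree_n)=k\big)=\frac{h_\alpha}{\sigma_\alpha\sqrt{2\pi n}}\exp\Big(-\frac{(k-\mu_\alpha n)^2}{2\sigma_\alpha^2n}\Big)+o(n^{-1/2})
\]
uniformly for integers $k\equiv n\pmod{h_\alpha}$, where $h_0=2$ and $h_\alpha=1$ for $\alpha\ne0$.
\end{cor}

\begin{rem}
Almost surely, the discontinuities of $Z$ are exactly the admissible numbers. Indeed, all $Z_n$ lie in the closed subspace of functions that are continuous at every other point, and the jump of $Z$ at each of the countably many admissible numbers is a non-degenerate normal variable. In particular, $\|Z\|>0$ almost surely. The Kolmogorov distance between the empirical spectral distribution of $\Tree_n$ and its limit equals $\|Z_n\|/\sqrt n$, so it has exact order $n^{-1/2}$ in probability and in mean.
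\end{rem}

\subsection{Switches}\label{sec:switch}

Let $P=\{x_1,\dots,x_\ell,\alpha_1,\dots,\alpha_m\}$. A \emph{switch} is a pair $(S,S')$ of admissible trees with $g_S(p)=g_{S'}(p)$ for all $p\in P$. Its \emph{effect} is the pair $(|S'|-|S|,\Phi(S')-\Phi(S))$.

Suppose that a fringe subtree $S$ of some tree is replaced by $S'$. By \eqref{eq:rec}, the values of $g$ on $P$ remain the same at all ancestors, and by Lemma~\ref{lem:toll} so do their tolls. Hence $\Phi$ changes by exactly $\Phi(S')-\Phi(S)$, whatever the rest of the tree is.

The effects form a subgroup $\Lambda$ of $\Z\times\Gamma$. Indeed, reversing a switch negates its effect. Two effects are added by joining the two first trees under a new root and doing the same with the two second trees.

\begin{prop}\label{prop:switch}
Under the assumptions of Theorem~\ref{thm:local}, we have $\{0\}\times\Gamma\subseteq\Lambda$.
\end{prop}

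We prove this, together with part (b) of the theorem, in the next two subsections. First we deduce part (a). The principle that a central limit theorem becomes local once a sum of independent lattice variables can be split off is well known; see Penrose and Peres \cite{PenrosePeres}.

\begin{proof}[Proof of Theorem~\ref{thm:local}(a)]
Choose a basis of $\Gamma$ and use it as a coordinate system. Then $\Gamma$ becomes $\Z^q$, with unit vectors $\e_1,\dots,\e_q$, and the factor $\det\Gamma$ becomes $1$. Take switches $(S_j,S_j')$ with effects $(0,\e_j)$. Let $B_0$ be a path with $q$ vertices, rooted at one end, whose $j$-th vertex has $S_j$ as an additional branch. Let $B_j$ be obtained from $B_0$ by replacing this branch with $S_j'$. The trees $B_0,\dots,B_q$ are admissible and have a common order $s$, and $(B_0,B_j)$ is a switch with effect $(0,\e_j)$.

Let $n>s$, and condition as in Lemma~\ref{lem:fringe}(a). Call a fringe subtree \emph{special} if it is isomorphic to one of $B_0,\dots,B_q$. The number $Y$ of special subtrees is binomial with parameters $X_{n,s}$ and some $p_*>0$. Condition further on which subtrees are special and on the shapes of the others. Then $\Phi(\Tree_n)$ is a constant plus a sum of $Y$ independent copies of a vector $\omega$ that takes each of the values $0,\e_1,\dots,\e_q$ with positive probability.

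For an independent copy $\omega'$, we have $1-|\Ex e^{it\cdot\omega}|^2=\Ex(1-\cos(t\cdot(\omega-\omega')))$. Hence $|\Ex e^{it\cdot\omega}|\le1-a_1|t|^2$ on $[-\pi,\pi]^q$, where $a_1,a_2,\dots$ denote positive constants. By Lemma~\ref{lem:fringe}(b), for large $n$ and all $t\in[-\pi,\pi]^q$,
\begin{equation}\label{eq:char}
\big|\Ex e^{it\cdot\Phi(\Tree_n)}\big|\le\Ex\big[(1-p_*a_1|t|^2)^{X_{n,s}}\big]\le e^{-a_2n|t|^2}+e^{-a_2n}\le2e^{-a_3n|t|^2}.
\end{equation}

Let $\psi_n$ be the characteristic function of $(\Phi(\Tree_n)-n\mu)/\sqrt n$. It converges pointwise to $\exp(-\frac12t^\top\Sigma t)$, where $\Sigma$ is the limiting covariance matrix. By \eqref{eq:char}, $|\psi_n(t)|\le2e^{-a_3|t|^2}$ on $[-\pi\sqrt n,\pi\sqrt n]^q$, so $\Sigma$ is positive definite. For $y=(v-n\mu)/\sqrt n$, Fourier inversion gives
\[
n^{q/2}\,\Prob\big(\Phi(\Tree_n)=v\big)=(2\pi)^{-q}\int_{[-\pi\sqrt n,\pi\sqrt n]^q}\psi_n(t)e^{-it\cdot y}\,dt.
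\]
By dominated convergence, this is $\phi(y)+o(1)$ uniformly in $y$.
\end{proof}

\subsection{Trees with unbounded degrees}

Let $\chi\ge0$, so that all trees are admissible. Here we can find switches for which $g_S$ and $g_{S'}$ agree as rational functions.

\begin{proof}[Proof of Proposition~\ref{prop:switch} for $\chi\ge0$]
Let $H$ be a tree with adjacency matrix $A$ and colour classes $B$ and $W$, and write $(H,v)$ for $H$ rooted at $v$. Let $J$ be the diagonal matrix with entries $1$ on $B$ and $-1$ on $W$. Since $JA=-AJ$, we have $\operatorname{tr}(JA^k)=0$ for $k\ge1$. Expanding $\operatorname{tr}(J(zI-A)^{-1})$ in powers of $1/z$ therefore gives
\begin{equation}\label{eq:bip}
\sum_{v\in B}g_{(H,v)}(z)=\sum_{v\in W}g_{(H,v)}(z)+\frac{|B|-|W|}{z}.
\end{equation}

Suppose that $|B|=|W|+1$. Let $S'$ have the branches $(H,v)$ for $v\in B$. Let $S$ have the branches $(H,v)$ for $v\in W$, and one further branch $\bullet$. As $g_\bullet(z)=1/z$, equations \eqref{eq:rec} and \eqref{eq:bip} show that $g_S=g_{S'}$. In particular, the two roots have the same tolls. Comparing the branches, we obtain
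\begin{equation}\label{eq:balanced}
(|H|-1,\Phi(H))\in\Lambda\quad\text{whenever the sizes of the colour classes of $H$ differ by $1$.}
\end{equation}

Now let $H\ne\bullet$ be arbitrary, with classes of sizes $b\ge w$, and root it in the class of size $w$. Let $G_k$ be the tree whose branches are $k$ copies of $H$ and $k(b-w)$ copies of $\bullet$. Its classes have sizes $kb+1$ and $kb$, so $(2kb,\Phi(G_k))\in\Lambda$ by \eqref{eq:balanced}.

We have $g_{G_k}(z)=1/(z-k\gamma(z))$ with $\gamma(z)=g_H(z)+(b-w)/z$. Let $p\in P$. If $\gamma(p)\in\{0,\infty\}$, then $g_{G_k}(p)$ does not depend on $k\ge1$. Otherwise it is finite, non-zero and of constant sign for large $k$. By Lemma~\ref{lem:toll}, the tolls at the root of $G_k$ are eventually constant. Thus $\Phi(G_{k+1})-\Phi(G_k)=\Phi(H)$ for large $k$, and
\begin{equation}\label{eq:general}
(2b,\Phi(H))\in\Lambda.
\end{equation}
For the path $P_3$ with three vertices, \eqref{eq:balanced} and \eqref{eq:general} give $(2,\Phi(P_3))\in\Lambda$ and $(4,\Phi(P_3))\in\Lambda$. Hence $(2,0)\in\Lambda$, and \eqref{eq:general} shows that $(0,\Phi(H))\in\Lambda$ for every $H$.
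\end{proof}

To identify $\Gamma$, we need trees with one small positive eigenvalue in a prescribed place.

\begin{lem}\label{lem:stars}
For every rational $\rho>0$, there is a sequence of trees $D$ with the following properties. The smallest positive eigenvalue of $D$ is simple and tends to $\sqrt\rho$, and all other positive eigenvalues tend to infinity. Moreover, there is a constant $\kappa>0$ such that $g_D(z)\to\kappa z/(z^2-\rho)$ for all real $z\notin\{0,\pm\sqrt\rho\}$.
\end{lem}

\begin{proof}
Let the branches of $D$ be $a$ single vertices and $b$ stars, each with $M$ leaves and rooted at its centre. By \eqref{eq:rec},
\[
g_D(z)=\Big(z-\frac az-\frac{bz}{z^2-M}\Big)^{-1}.
\]
Thus $\Psi(D,z)$ is a power of $z$ times $(z^2-M)^{b-1}\big(z^4-(a+b+M)z^2+aM\big)$. Fix an integer $a>\rho$, put $b=(a/\rho-1)M$, and let $M\to\infty$ through large values for which $b$ is an integer. As a polynomial in $z^2$, the last factor has two roots with sum $a+aM/\rho$ and product $aM$. One of them tends to $\rho$ and the other to infinity. The formula for $g_D$ gives the stated limit with $\kappa=\rho/a$.
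\end{proof}

Li, So and Gutman \cite{LSG} observed that any finite set of totally real algebraic integers is contained in the spectrum of a single tree. We need to separate these numbers instead. The idea of combining values of \eqref{eq:rec} with non-negative integer coefficients, using poles placed between the conjugates, is taken from Salez \cite{Salez}, who works with a single eigenvalue.

\begin{lem}\label{lem:separate}
For each $j\in\{1,\dots,m\}$, there is a tree $T$ with $n_{\alpha_j}(T)=1$ and $n_{\alpha_i}(T)=0$ for all $i\ne j$.
\end{lem}

\begin{proof}
Let $f_i$ be the minimal polynomial of $\alpha_i^2$, and let $\Omega$ be the set of roots of $f=f_1\cdots f_m$. These roots are simple by our assumption on the squares. They are positive because the conjugates of $\alpha_i$ are non-zero eigenvalues of a tree. Evaluation identifies $\R[X]/(f)$ with $\R^\Omega$, and we call a vector \emph{rational} if it comes from $\Q[X]/(f)$.

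For every tree $T$, we can write $g_T(z)=z\,y_T(z^2)$ with $y_T\in\Q(X)$. Call $T$ \emph{regular} if $y_T$ has no pole in $\Omega$. Its denominator is then invertible modulo $f$, so the vector $y_T|_\Omega$ is rational. Let $\mathcal K$ be the convex cone generated by these vectors.

By Lemma~\ref{lem:stars}, the closure of $\mathcal K$ contains $(1/(\zeta-\rho))_{\zeta\in\Omega}$ for every positive rational $\rho\notin\Omega$. Multiply this vector by $|\zeta_0-\rho|$ and let $\rho$ approach $\zeta_0\in\Omega$ from either side. We see that the closure contains all unit vectors and their negatives. A dense convex subset of $\R^\Omega$ is the whole space, so $\mathcal K=\R^\Omega$.

By Carath\'eodory's theorem, $f_j|_\Omega$ is a non-negative combination of linearly independent vectors $y_T|_\Omega$. All these vectors are rational, so the coefficients are rational. Clearing denominators, we obtain a finite, possibly empty, multiset $E$ of regular trees and an integer $N>0$ such that
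\[
\gamma(\alpha_i):=\sum_{T\in E}g_T(\alpha_i)=N\alpha_if_j(\alpha_i^2)\qquad(1\le i\le m).
\]
Thus $\gamma(\alpha_j)=0$, while $\gamma(\alpha_i)$ is finite and non-zero for $i\ne j$.

Now go through the vertices of $H_{\alpha_j}$, treating children before their parents. To each vertex $v$, attach $k_v$ copies of $E$ as additional branches. This does not change any value of $g$ at $\alpha_j$. For $i\ne j$, the branches at $v$ have finite values at $\alpha_i$ by induction. The denominator in \eqref{eq:rec} is then finite, and it vanishes for at most one value of $k_v$. We choose $k_v$ so that it vanishes for no $i\ne j$. By \eqref{eq:minimal}, the final tree $T$ has $g_T(\alpha_j)=\infty$, and $g_T(\alpha_i)\notin\{0,\infty\}$ for $i\ne j$. Lemma~\ref{lem:toll} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(b) for $\chi\ge0$]
Let $\e_1,\dots,\e_{\ell+m}$ be the unit vectors of $\Z^{\ell+m}$. A large star has one positive eigenvalue, which exceeds $\max P$, so $\e_1+\dots+\e_\ell\in\Gamma$. For $1\le i<\ell$, choose a rational $\rho$ with $\sqrt\rho\in(x_i,x_{i+1})\setminus P$. Lemma~\ref{lem:stars} provides a tree $D$ for which $\Phi(D)$ is $\e_1+\dots+\e_i$ plus a multiple of $\e_1+\dots+\e_\ell$. Hence $\e_1,\dots,\e_\ell\in\Gamma$.

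Let $T$ be the tree of Lemma~\ref{lem:separate}, with branches $T_1,\dots,T_k$. The vector $\Phi(T)-\sum_i\Phi(T_i)$ lies in $\Gamma$ and agrees with $\e_{\ell+j}$ in the last $m$ coordinates. So $\e_{\ell+j}\in\Gamma$ as well.
\end{proof}

\subsection{$d$-ary increasing trees}

Let $\chi=-1/d$. The previous constructions need large degrees, so we now build switches along a path. We may assume that $\Phi=(C_0,N_{\alpha_1},\dots,N_{\alpha_m})$, since the statements without the first coordinate follow by projection.

Consider the following bijections of $\R\cup\{\infty\}$:
\[
\mathsf a_j(u)=\frac1{\alpha_j-u},\qquad\mathsf b_j(u)=\frac1{\alpha_j-1/\alpha_j-u}.
\]
They describe how the value of $g$ at $\alpha_j$ changes when a new root is added, without or with a pendant leaf. A word $\mathsf w$ in the letters $\mathsf a,\mathsf b$ defines a composition $\mathsf w_j$ for each $j$.

\begin{lem}\label{lem:word}
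For any points $u_1,\dots,u_m$ and finite subsets $E_1,\dots,E_m$ of $\R\cup\{\infty\}$, there is a word $\mathsf w$ with $\mathsf w_j(u_j)\notin E_j$ for all $j$.
\end{lem}

\begin{proof}
We use a standard argument from the theory of random matrix products. Apply independent, uniformly random letters. For each $j$, the successive images of $u_j$ form a Markov chain on a countable set. Suppose that it has a stationary distribution $\nu$, so that $2\nu(u)=\nu(\mathsf a_j^{-1}(u))+\nu(\mathsf b_j^{-1}(u))$ for all $u$. The finite set of points of maximal mass is then invariant under $\mathsf a_j$ and $\mathsf b_j$. Since $\mathsf a_j^{-1}(\mathsf b_j(u))=u+1/\alpha_j$, this set must be $\{\infty\}$. This contradicts $\mathsf a_j(\infty)=0$.

So no state is positive recurrent, and the probability of being in $E_j$ after $k$ steps tends to $0$. A union bound over $j$ proves the lemma.
\end{proof}

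\begin{proof}[Proof of Proposition~\ref{prop:switch} and Theorem~\ref{thm:local}(b) for $\chi=-1/d$]
For an admissible tree $X$, put
\[
\Phi^*(X)=\Phi(X)-\big(0,\one\{g_X(\alpha_1)=\infty\},\dots,\one\{g_X(\alpha_m)=\infty\}\big).
\]
We first show that
\begin{equation}\label{eq:star}
(|X|,\Phi^*(X))\in\Lambda.
\end{equation}

Take a path $v_1,\dots,v_k$ with $k>m$, rooted at $v_1$. Attach $H_{\alpha_j}$ to $v_j$ for $j\le m$, a leaf to $v_k$, and either a leaf or nothing to each remaining vertex of the path. Call this tree $S$, and let $Q$ be the same tree rooted at $v_k$. By Lemma~\ref{lem:word}, we can choose $k$ and the optional leaves so that
\begin{equation}\label{eq:generic}
g_Q(\alpha_j)\notin\{0,\infty,1/g_X(\alpha_j)\}\qquad(1\le j\le m).
\end{equation}
Here $u_j$ is the value at $\alpha_j$ for the part of $Q$ formed by $v_m$ and its descendants, and $E_j$ is the preimage of the forbidden set under $\mathsf b_j$.

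Let $S'$ be obtained from $S$ by attaching $X$ to $v_k$. Each $v_i$ has at most two children, so $S$ and $S'$ are admissible. In both trees, the fringe subtree at $v_j$ has $g(\alpha_j)=0$ by \eqref{eq:minimal}, and the fringe subtree at $v_k$ has $g(0)=0$. It follows from \eqref{eq:rec} that $(S,S')$ is a switch.

Expanding the determinant along the new edge gives
\[
\Psi(S',z)=\Psi(S,z)\,\Psi(X,z)\,\big(1-g_Q(z)g_X(z)\big).
\]
By \eqref{eq:generic}, the last factor has a simple pole at $\alpha_j$ if $g_X(\alpha_j)=\infty$, and is finite and non-zero there otherwise. At $0$, we have $g_Q(0)=0$ and $g_Q'(0)<0$, while $g_X$ is either finite or has a simple pole with positive residue. So the last factor is finite and at least $1$ at $0$. Thus $N_0(S')-N_0(S)=N_0(X)$, which means $C_0(S')-C_0(S)=C_0(X)$ by \eqref{eq:null}. This proves \eqref{eq:star}.

\medskip

Taking $X=\bullet$ gives $(1,0)\in\Lambda$, so $(0,\Phi^*(X))\in\Lambda$ for every admissible $X$. Now let $Y$ be admissible, and let $X$ be the tree whose branches are two copies of $Y$. Then $g_X(\alpha_j)=0$ if and only if $g_Y(\alpha_j)=\infty$. By Lemma~\ref{lem:toll},
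\[
N_{\alpha_j}(X)-\one\{g_X(\alpha_j)=\infty\}=2N_{\alpha_j}(Y)-\one\{g_Y(\alpha_j)=\infty\}.
\]
Hence $\Phi^*(X)-\Phi^*(Y)$ agrees with $\Phi(Y)$ in the last $m$ coordinates. For $Y=\bullet$, this difference is $\e_1$, so $(0,\e_1)\in\Lambda$. It follows that $(0,\Phi(Y))\in\Lambda$ for every $Y$, which proves the proposition.

In particular, $\e_1\in\Gamma$. Suppose that $|H_{\alpha_1}|<\dots<|H_{\alpha_m}|$. Then $N_{\alpha_j}(H_{\alpha_j})=1$ by \eqref{eq:minimal}, and $N_{\alpha_i}(H_{\alpha_j})=0$ for $i>j$. So $\e_1$ and the vectors $\Phi(H_{\alpha_j})$ generate $\Z^{m+1}$.
\end{proof}

\subsection{Laplacian eigenvalues}

Let $L_\alpha(T)$ and $M_\alpha(T)$ be the multiplicities of $\alpha$ for the Laplacian and the modified Laplacian of $T$. If $M_\alpha$ vanishes on all admissible trees, then $L_\alpha(\Tree_n)\le1$. In every other case, the local limit theorem holds with span $1$.

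\begin{thm}\label{thm:laplace}
In any of the three families, let $\alpha$ be an eigenvalue of the modified Laplacian of an admissible tree. There are constants $\hat\mu_\alpha$ and $\hat\sigma_\alpha>0$ such that, uniformly in $k\in\Z$,
\[
\Prob\big(L_\alpha(\Tree_n)=k\big)=\frac{1}{\hat\sigma_\alpha\sqrt{2\pi n}}\exp\Big(-\frac{(k-\hat\mu_\alpha n)^2}{2\hat\sigma_\alpha^2n}\Big)+o(n^{-1/2}).
\]
\end{thm}

\begin{proof}
Define $\hat g_T$ like $g_T$, using the modified Laplacian. If $T$ has branches $T_1,\dots,T_k$, then $\hat g_T(z)=1/(z-k-1-\sum_i\hat g_{T_i}(z))$. The toll of $M_\alpha$ is given by $\hat g_T(\alpha)$ as in Lemma~\ref{lem:toll}. Likewise, $L_\alpha(T)-\sum_iM_\alpha(T_i)$ is $1$, $-1$ or $0$ according to whether $\alpha-k-\sum_i\hat g_{T_i}(\alpha)$ is zero, infinite or neither.

Define switches by the condition $\hat g_S(\alpha)=\hat g_{S'}(\alpha)$, with $M_\alpha$ in place of $\Phi$. Their effects form a group $\Lambda\subseteq\Z^2$. Applying a switch to a proper fringe subtree changes $L_\alpha$ by exactly $M_\alpha(S')-M_\alpha(S)$. The central limit theorem is supplied by Theorem~\ref{thm:uniform}, so the proof in Section~\ref{sec:switch} applies as soon as $(0,1)\in\Lambda$.

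Let $H$ be a smallest admissible tree with $M_\alpha(H)>0$. Then $M_\alpha(H)=1$ and $\hat g_H(\alpha)=\infty$. For any admissible $X$, the tree with the single branch $H$ and the tree with branches $H$ and $X$ both have $\hat g(\alpha)=0$. Thus $(|X|,M_\alpha(X))\in\Lambda$, and in particular $(|H|,1)\in\Lambda$.

It remains to see that $(1,0)\in\Lambda$. If $\alpha\ne1$, take $X=\bullet$. If $\alpha=1$, the paths with one, two and three vertices, rooted at an end, have $\hat g(1)=\infty,0,-1$ and hence $M_1=1,0,0$. So $\Lambda$ contains $(2,0)$ and $(3,0)$.
\end{proof}

\subsection{Matchings and independent sets}

The matching number of a tree $T$ equals $C_0(T)$, and its independence number is $i(T)=|T|-C_0(T)=(|T|+N_0(T))/2$; see \cite[Section 4.3]{DW}. For recursive trees and binary increasing trees, asymptotic normality of $i(\Tree_n)$ was proved in \cite{FHMN}, and $\mu_0$ and $\sigma_0^2$ are evaluated in \cite{DW}. The case $\alpha=0$ of Corollary~\ref{cor:single} gives the local version.

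\begin{cor}
In each of the three families, uniformly in $k\in\Z$,
\[
\Prob\big(i(\Tree_n)=k\big)=\frac{2}{\sigma_0\sqrt{2\pi n}}\exp\Big(-\frac{(2k-(1+\mu_0)n)^2}{2\sigma_0^2n}\Big)+o(n^{-1/2}).
\]
This is also the probability that the matching number equals $n-k$.
\end{cor}

\section{Open questions}

For $d$-ary increasing trees, we do not know whether the condition on the orders $|H_{\alpha_j}|$ in Theorem~\ref{thm:local}(b) can be dropped. Part (a) shows that this question concerns finite trees only: a linear combination of multiplicities of non-zero eigenvalues has limiting variance $0$ if and only if it vanishes on every admissible tree. For instance, are there two eigenvalues of binary trees, with non-conjugate squares, whose multiplicities agree in every binary tree?

\medskip

It would also be of interest to obtain a local limit theorem for $C_x$ in $d$-ary trees when $x>0$. Our construction uses a branch whose function $g$ has a pole at the point in question, and no admissible branch of this kind exists unless the point is itself admissible.

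\end{document}
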